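# On the Spectral Profile of the Sliced Wasserstein Integrand: Squaring the Monte Carlo Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein distance between two measures on $\mathbb R^d$ is an integral over the sphere, which is estimated from $N$ directions. The integrand is Lipschitz but in general not $\mathcal C^1$, and the published gains over the Monte Carlo rate fade as $d$ grows. We show that the regularity of the integrand is controlled by the dimension of the data. For $SW_2$, and for every even order, its energy in spherical harmonics of degree above $L$ is at most a constant times $L^{-2+\varepsilon}$ times the probability that two draws from the same measure lie within distance $1/L$. This holds for all measures on a ball, including point clouds. For square-integrable densities, with no smoothness, positivity or convexity assumption, the integrand thus has almost $d/2+1$ derivatives. We deduce an unbiased estimator with mean squared error $\mathcal O(N^{-2-3/(d-1)+\varepsilon})$, and prove that no linear quadrature has a better exponent for $SW_2$. Averaging over a randomly rotated spherical design already achieves $o(N^{-2})$ in every dimension. The phenomenon disappears when the order is not an even integer.

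## 1 Introduction

The sliced Wasserstein distance (SW) compares two probability measures on $\mathbb R^d$ by averaging a one-dimensional transport cost over all directions. Each direction requires projecting and sorting the data, so one wants to use few of them. With $N$ i.i.d. directions, the mean squared error (MSE) is of order $1/N$.

Many alternatives have been proposed; see the benchmarks of Sisouk et al. (2025) and Petrovic, Bardenet and Desolneux (2026). Their guarantees use at most one derivative of the integrand, and the best published MSE that we know of in arbitrary dimension is $N^{-1-2/(d-1)}$. Since the integrand has kinks when the measures are discrete, Petrovic et al. (2026) set aside quadratures designed for smooth functions. Yet they observe that its spherical harmonic coefficients decay quickly on real shapes. They conclude by asking for a description of this *spectral profile* through features of the two measures that are easy to estimate.

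Our first contribution is such a description. Let $f$ be the integrand of $SW_p^p$, with $p$ an even integer, and let $e_\ell(f)$ be its energy at degree $\ell$. We prove that for all $\mu,\nu$ on the unit ball,
$$
\sum_{\ell>L}e_\ell(f)\le C_{d,p,\varepsilon}\,L^{-2+\varepsilon}\Big[\mathbb P\big(|X-X'|\le 1/L\big)+\mathbb P\big(|Y-Y'|\le 1/L\big)\Big],
$$
where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent. Lipschitz continuity only gives the factor $L^{-2}$. The bracket is of order $L^{-\alpha}$ for data of dimension $\alpha$. For a point cloud, it is obtained by counting close pairs.

Our second contribution is to determine the resulting rates. For data of dimension $\alpha$, we obtain the MSE
$$N^{-1-\frac{\alpha+2}{d-1}+\varepsilon}.$$
For $SW_2$ and each $\alpha\in\{1,\dots,d\}$, this exponent is optimal among linear quadratures. In particular, for measures with square-integrable densities, the MSE is $o(N^{-2})$ in every dimension. The rate $N^{-2}$ persists for clouds of $M\ge N$ points sampled from such measures.

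Sections 2 and 3 give background on spherical quadrature and on the SW distance. Section 4 proves the spectral bound. Section 5 derives the estimators, and Section 6 the lower bounds. Section 7 discusses limitations.

## 2 Monte Carlo integration on the sphere

Let $d\ge2$ and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. We refer to Dai and Xu (2013) for spherical harmonics. Those of degree $\ell$ form a space $\mathcal H_\ell$ of dimension $h_\ell\asymp(1+\ell)^{d-2}$, with orthonormal basis $(\mathsf Y^\ell_k)_k$. The space $\Pi_L=\bigoplus_{\ell\le L}\mathcal H_\ell$ has dimension $D_L\asymp(1+L)^{d-1}$. Its reproducing kernel $\mathsf K_L(x,y)$ is a Jacobi polynomial in $x\cdot y$, and $\mathsf K_L(x,x)=D_L$.

For a finite signed measure $\kappa$ and a function $f$, put
$$
e_\ell(\kappa)=\sum_k\Big(\int\mathsf Y^\ell_k\,\mathrm d\kappa\Big)^2,\qquad e_\ell(f)=e_\ell(f\sigma),\qquad \mathcal T_L(f)=\sum_{\ell>L}e_\ell(f).
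$$
The sequence $(e_\ell(f))$ is the spectral profile of $f$. If $f$ is continuous and $O$ is Haar-distributed on $O(d)$, Schur orthogonality gives the standard identity
$$
\mathbb E\Big(\int f(O\theta)\,\mathrm d\kappa(\theta)\Big)^2=\sum_{\ell\ge0}\frac{e_\ell(\kappa)\,e_\ell(f)}{h_\ell};\tag{1}
$$
see e.g. Pilleboue et al. (2015) or Clément and Steinerberger (2026).

A *linear quadrature* is an estimator $\sum_{i=1}^Nw_if(\theta_i)$ of $\int f\,\mathrm d\sigma$ whose random nodes and real weights do not depend on $f$. Examples include repulsive point processes, randomized quasi-Monte Carlo (QMC), and least-squares control variates with a fixed basis.

Throughout, the constants in $\lesssim$ and $\asymp$ may depend on $d$, $p$, $\varepsilon$ and fixed auxiliary functions, but not on the measures, $L$ or $N$.

## 3 The sliced Wasserstein distance

**Definition 1.** For $a\in\mathbb R^d$, let $Q_\mu(a,\cdot)$ be the quantile function of $a\cdot X$, where $X\sim\mu$. For $p\geq1$, set
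$$
f(a)=f^{(p)}_{\mu,\nu}(a)=\int_0^1|Q_\mu(a,u)-Q_\nu(a,u)|^p\,\mathrm du,\qquad SW_p^p(\mu,\nu)=\int f\,\mathrm d\sigma .
$$

Note that $f$ is defined on all of $\mathbb R^d$, and is even and homogeneous of degree $p$.

### 3.1 Existing results

The integrand is Lipschitz on the sphere (Bayraktar and Guo, 2021). Sisouk et al. (2025) record that it belongs to the Sobolev space $H^1$ and describe its kinks for discrete measures.

With this regularity, spherical harmonics control variates reach a squared error of about $N^{-1-1/(d-1)}$ (Leluc et al., 2024). So does the harmonic ensemble, while the spherical ensemble reaches $N^{-2}$ when $d=3$ (Petrovic et al., 2026). Control neighbors (Leluc et al., 2025) reach $N^{-1-2/(d-1)}$, which is the optimal rate for general Lipschitz functions (Bakhvalov, 1959).

On the side of randomized grids, Nguyen et al. (2024) study QMC in $d=3$. Petrovic et al. (2026) express the variance of *UnifOrtho* (Rowland et al., 2019) through the spectral profile, and Clément and Steinerberger (2026) do the same for rotated spherical designs. These formulas take the profile as an input. We bound the profile itself.

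### 3.2 The correlation integral

**Definition 2** (Grassberger and Procaccia, 1983). The correlation integral of a finite positive measure $\lambda$ on $\mathbb R^d$ is
$$\mathcal C_\lambda(r)=\lambda\otimes\lambda\{(x,x'):|x-x'|\le r\}.$$
We write $\mathcal C=\mathcal C_\mu+\mathcal C_\nu$ and $\mathcal E_\lambda(L)=L^d\,\mathcal C_\lambda(1/L)$.

If $\mu$ has a density $\rho\in L^2$, then $\mathcal C_\mu(r)\lesssim\|\rho\|_2^2\,r^d$ by Cauchy–Schwarz. We shall use two elementary facts:
$$
\mathcal C_\lambda(Ar)\lesssim A^d\,\mathcal C_\lambda(r)\quad(A\ge1),\qquad\qquad \int_{|a|\le L}|\hat\lambda(a)|^2\,\mathrm da\lesssim\mathcal E_\lambda(L)\quad(L>0).\tag{2}
$$
For the first, tile $\mathbb R^d$ by cubes of diameter $r$. The sum of their squared masses is at most $\mathcal C_\lambda(r)$, and each cube lies within distance $Ar$ of $\mathcal O(A^d)$ others.

For the second, bound the indicator of the ball by $e^{1-|a|^2/L^2}$. This gives a multiple of $L^d\iint e^{-L^2|x-x'|^2/4}\,\mathrm d\lambda\,\mathrm d\lambda$, to which we apply the first fact.

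In particular, if $\lambda$ lives on $[0,1]^d$ and $L\ge1$, its total mass satisfies $|\lambda|^2\lesssim\mathcal E_\lambda(L)$.

## 4 On the spectral profile of the integrand

**Theorem 3.** *Let $d\ge2$, let $p\ge2$ be an even integer, and let $\varepsilon>0$. There is $C=C(d,p,\varepsilon)$ such that, for all probability measures $\mu,\nu$ on the unit ball and all $L\ge1$,*
$$
\mathcal T_L\big(f^{(p)}_{\mu,\nu}\big)\le C\,L^{-2+\varepsilon}\,\mathcal C(1/L).
$$

It is classical that projections smooth a measure (Oberlin and Stein, 1982; Mattila, 2015). Park and Slepčev (2025) use this to compare $SW_2$ with a negative Sobolev norm near well-behaved densities. The difficulty here is that passing to quantiles divides by the projected densities, which may be arbitrarily small on complicated sets.

Section 4.1 recalls the linear estimate. Section 4.2, the main step, bounds the region where a projected density has large *relative* variation. Sections 4.3 and 4.4 transfer this bound to quantiles and then to $f$.

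A common translation leaves $f$ unchanged. By scaling and (2), we may therefore assume in the proof that all measures live on $[0,1]^d$.

### 4.1 A linear estimate

For a finite positive measure $\lambda$ and a function $\varphi$ on $\mathbb R$, consider the ridgelet transform (Candès, 1999)
$$R_\varphi\lambda(a,t)=\int\varphi(t-a\cdot x)\,\mathrm d\lambda(x).$$

**Lemma 4.** *If $\varphi$ is continuous and integrable, and $|\hat\varphi(\xi)|\lesssim\min(|\xi|^d,|\xi|^{-2})$, then*
$$
\int_{|a|\le L}\Big(\sup_t|R_\varphi\lambda(a,t)|^2+\int|R_\varphi\lambda(a,t)|^2\,\mathrm dt\Big)\mathrm da\lesssim\mathcal E_\lambda(L).
$$

**Proof.** The Fourier transform of $R_\varphi\lambda(a,\cdot)$ is $\hat\varphi(\xi)\hat\lambda(\xi a)$. By (2),
$$\int_{|a|\le L}|\hat\lambda(\xi a)|^2\,\mathrm da\lesssim L^d\,\mathcal C_\lambda\Big(\frac1{|\xi|L}\Big)\lesssim\max(1,|\xi|^{-d})\,\mathcal E_\lambda(L).$$
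Fourier inversion and Minkowski's inequality now bound the first term, and Plancherel's theorem bounds the second. $\square$

### 4.2 Where a projected density varies quickly

Let $\phi(t)=1/(\pi\cosh t)$. This is a Schwartz probability density with $|\phi'|\le\phi$ and $|\phi^{(j)}|\le C_j\phi$. For $j\ge1$ and $\delta\in(0,1]$, put
$$
P_\lambda=R_\phi\lambda,\qquad P^{(j)}_\lambda=\partial_t^jP_\lambda,\qquad Z^j_{\lambda,\delta}=P_\lambda\,\mathbf 1\big\{|P^{(j)}_\lambda|\ge\delta P_\lambda\big\}.
$$
For $\lambda\neq0$, both $\log P_\lambda$ and $P_\lambda^{(j)}/P_\lambda$ are Lipschitz in $t$, uniformly in $\lambda$ and $a$. Hence
$$
Z^j_{\lambda,\delta}(a,t)^2\lesssim\delta^{-1}\int_{t-1}^{t+1}Z^j_{\lambda,\delta/2}(a,r)^2\,\mathrm dr.\tag{3}
$$

**Proposition 5.** *For every $j\ge1$ and $\varepsilon>0$ there are $A$ and $C$, depending only on $d,j,\varepsilon$, such that for all finite positive $\lambda$ on $[0,1]^d$, all $L\ge1$ and all $\delta\in(0,1]$,*
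$$
\int_{|a|\le L}\int_{\mathbb R}\big(Z^j_{\lambda,\delta}\big)^2\,\mathrm dt\,\mathrm da\le C\,\delta^{-A}L^\varepsilon\,\mathcal E_\lambda(L).
$$

Lemma 4 gives this for $j\ge d$. It does not cover low derivatives: a density that looks like $1+t^2$ has large relative variation and no high derivatives at all. We treat such valleys by induction on scales, in the spirit of Bourgain and Guth (2011) and of the high–low method of Guth et al. (2019).

We first need a counting lemma, based on the concentration inequality of Esseen (1966). For an integer $K\ge2$, let $(x_b)$ enumerate the grid $K^{-1}\{0,\dots,K-1\}^d$. For $w=(v,s)\in\mathbb R^d\times\mathbb R$, write $r_b(w)=s-v\cdot x_b$.

**Lemma 6.** *Let $c_{b,i}\ge0$ for $i\in\mathbb Z$, let $c_b=\sum_ic_{b,i}$, and assume that $\Sigma=\sum_bc_b\in(0,\infty)$. Let $\gamma\in(0,1]$, and let $V\subset\{|v|\le K\}\times\mathbb R$ be a compact set on which*
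$$\sum_{b,i}c_{b,i}\,\mathbf 1\{r_b(w)\in[i,i+1)\}\ge\gamma\Sigma.$$
*Then $\Sigma^2|V|\le C\gamma^{-C}K^d\sum_bc_b^2$, where $C=C(d)$.*

**Proof.** Normalize $\Sigma=1$, and let $G(w)=\sum_bc_b\mathbf 1\{|r_b(w)|\le1\}\le1$. By Cauchy–Schwarz,
$$
\gamma^2|V|^2\le\sum_{b,i}c_{b,i}\,\big|V\cap r_b^{-1}[i,i+1)\big|^2\le\iint_{V\times V}G(w-w')\,\mathrm dw\,\mathrm dw'.
$$
Hence the set $W=\{(v,s):|v|\le2K,\ G(v,s)\ge\gamma^2/2\}$ has measure at least $\gamma^2|V|/2$. Since $\int G(v,s)\,\mathrm ds=2$, each section of $W$ at fixed $v$ has length at most $4/\gamma^2$. It remains to bound the measure of the set of $v$ whose section is nonempty.

Let $\hat c(v)=\sum_bc_be^{-\mathrm iv\cdot x_b}$. From $\mathbf 1_{[-1,1]}(r)\le2\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi r}\mathrm d\xi$ we get $G(v,s)\le4\int_0^1|\hat c(\xi v)|\,\mathrm d\xi$. Put $\xi_0=\gamma^2/16$. As $|\hat c|\le1$, a nonempty section forces
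$$\int_{\xi_0}^1|\hat c(\xi v)|^2\,\mathrm d\xi\ge\xi_0^2.$$
For $\xi\in[\xi_0,1]$, Parseval's identity on $[-\pi K,\pi K]^d$ gives
$$\int_{|v|\le2K}|\hat c(\xi v)|^2\,\mathrm dv\le\xi_0^{-d}(2\pi K)^d\sum_bc_b^2 .$$
Markov's inequality concludes the proof. $\square$

**Proof of Proposition 5.** In this proof, $c$ and $C$ depend only on $d$ and $j$, and we drop the superscript from $Z^j$. Let $I(L,\delta)$ be the supremum over $\lambda\ne0$ of the integral in the statement divided by $\mathcal E_\lambda(L)$. Since $P_\lambda\le|\lambda|$ and $\int P_\lambda\,\mathrm dt=|\lambda|$, we have $I(L,\delta)\le CL^d$. We shall prove that for integers $2\le K\le L$,
$$
I(L,\delta)\le C\delta^{-C}\log(2L)\,\Big[I\big(2L/K,\ \delta/64\big)+K^C\Big].\tag{4}
$$

This suffices. Indeed, fix an integer $m$ and take $K=2\lceil L^{1/m}\rceil$. After at most $m$ applications of (4) with this $K$, the first argument of $I$ lies in $[1,K)$. Thus $I(L,\delta)\le C_m(\delta^{-C}\log 2L)^mL^{C/m}$, and we choose $m>2C/\varepsilon$.

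*Step 1: localization.* The region where $P_\lambda\le|\lambda|L^{-d}$ contributes at most $C|\lambda|^2\le C\mathcal E_\lambda(L)$ to the integral. The rest is covered by $\mathcal O(\log 2L)$ sets
$$V_z=\big\{(a,t):|a|\le L,\ z\le P_\lambda\le2z,\ |P^{(j)}_\lambda|\ge\delta P_\lambda\big\}.$$
It is therefore enough to bound $z^2|V_z|$ for each $z>0$.

Partition $[0,1]^d$ into $K^d$ cubes of side $1/K$ with corners $x_b$, and let $\lambda_b$ be the restrictions of $\lambda$ to these cubes. For a small constant $c_0$, let
$$B=\{(v,s):|v|\le c_0\delta K,\ |s|\le K\}.$$
Fix $w_0=(a_0,t_0)$, and set
$$V=B\cap(V_z-w_0),\qquad q_b(r)=P_{\lambda_b}(a_0,t_0+r).$$

For $w=(v,s)\in B$ we have $|r_b(w)|\le2K$. Moreover, for $x$ in the $b$-th cube, the numbers $t_0+s-(a_0+v)\cdot x$ and $t_0+r_b(w)-a_0\cdot x$ differ by at most $c_0\delta\sqrt d$. If $c_0$ is small enough, the bounds on the derivatives of $\phi$ therefore give
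$$
\sum_bq_b(r_b(w))\le4z,\qquad\sum_b\big|q_b^{(j)}(r_b(w))\big|\ge\delta z/2\qquad(w\in V).\tag{5}
$$

Let $n=d+j$. We claim that
$$
z^2|V|\le C\delta^{-C}\sum_b\int_{-3K}^{3K}\Big[K^d\,Z_{\lambda_b,\delta/64}(a_0,t_0+r)^2+K^C\,q_b^{(n)}(r)^2\Big]\mathrm dr.\tag{6}
$$

*Step 2: the non-polynomial case.* Let $T_b$ be the Taylor polynomial of $q_b$ at $0$ of degree $n-1$. On $[-2K,2K]$, both $|q_b-T_b|$ and $|q_b^{(j)}-T_b^{(j)}|$ are at most
$$\eta_b=CK^n\|q_b^{(n)}\|_{L^2(-2K,2K)}.$$
If $\sum_b\eta_b\ge\delta z/16$, then $z^2\le256\,\delta^{-2}K^d\sum_b\eta_b^2$, and (6) follows from $|V|\le CK^{d+1}$.

*Step 3: the polynomial case.* Assume now that $\sum_b\eta_b<\delta z/16$ and that $V\neq\emptyset$. Define
$$
E_b=\big\{r\in r_b(V):|q_b^{(j)}(r)|>\delta q_b(r)/32+2\eta_b\big\}.
$$
Let $c_{b,i}$ be the supremum of $q_b$ on $E_b\cap[i,i+1)$, or $0$ if this set is empty. Define $c_b$ and $\Sigma$ as in Lemma 6.

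For $w\in V$, the indices $b$ with $r_b(w)\notin E_b$ contribute at most $\delta z/4$ to the second sum in (5). As $|q_b^{(j)}|\le C_jq_b$, we deduce that
$$
\sum_{b,i}c_{b,i}\,\mathbf 1\{r_b(w)\in[i,i+1)\}\ge c\,\delta z\qquad(w\in V).\tag{7}
$$

On $E_b$ we have $|T_b^{(j)}|>\delta|T_b|/32$. At distance $\varrho$ from its nearest complex root, a polynomial $T$ of degree less than $n$ satisfies $|T^{(j)}|\le(n/\varrho)^j|T|$. Thus $E_b$ lies within distance $32n/\delta$ of the roots of $T_b$, and meets at most $C/\delta$ of the intervals $[i,i+1)$. Together with (3), this yields
$$
c_b\le\frac C\delta\sup_{V}\,q_b\circ r_b,\qquad c_b^2\le C\delta^{-3}\int_{-3K}^{3K}Z_{\lambda_b,\delta/64}(a_0,t_0+r)^2\,\mathrm dr.\tag{8}
$$

Next we bound $\Sigma$. The restrictions to $V$ of the polynomials of degree less than $n$ on $\mathbb R^{d+1}$ form a space of dimension $D\le C$. Choose $w_1,\dots,w_D\in V$ that maximize the absolute value of the interpolation determinant of a basis of this space. By Cramer's rule, $\sup_V|T|\le\sum_{k}|T(w_k)|$ for every such polynomial $T$. We apply this to each $T_b\circ r_b$. The points $w_k$ are the same for all $b$, so (5) gives
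$$
\sum_b\sup_Vq_b\circ r_b\le\sum_{k=1}^D\sum_bq_b(r_b(w_k))+(D+1)\sum_b\eta_b\le Cz .
$$

By (7) and (8), we obtain $c\,\delta z\le\Sigma\le Cz/\delta$. Lemma 6 thus applies with $\gamma=c\,\delta^2$, and gives
$$z^2|V|\le C\delta^{-C}K^d\sum_bc_b^2.$$
The second inequality in (8) now proves (6).

*Step 4: rescaling.* Integrate (6) over $|a_0|\le2L$ and $t_0\in\mathbb R$. The left-hand side becomes $z^2|V_z|\,|B|$, with $|B|=c\,\delta^dK^{d+1}$. Hence
$$
z^2|V_z|\le C\delta^{-C}\sum_b\int_{|a|\le2L}\int_{\mathbb R}\Big[Z_{\lambda_b,\delta/64}^2+K^C\big(P^{(n)}_{\lambda_b}\big)^2\Big]\mathrm dt\,\mathrm da.
$$
By Lemma 4, the integral of $(P^{(n)}_{\lambda_b})^2$ is at most $C\mathcal E_{\lambda_b}(2L)$.

For the other term, let $\tilde\lambda_b$ be the image of $\lambda_b$ under $x\mapsto K(x-x_b)$, a measure on $[0,1]^d$. Then $P_{\lambda_b}(a,t)=P_{\tilde\lambda_b}(a/K,\,t-a\cdot x_b)$. The integral of $Z^2_{\lambda_b,\delta/64}$ is therefore at most
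$$K^d\,I(2L/K,\delta/64)\,\mathcal E_{\tilde\lambda_b}(2L/K)=I(2L/K,\delta/64)\,\mathcal E_{\lambda_b}(2L).$$
Since $\sum_b\mathcal E_{\lambda_b}(2L)\le2^d\mathcal E_\lambda(L)$, we obtain (4). $\square$

### 4.3 Integrated quantiles

For a probability measure $\mu$ on $[0,1]^d$ and $u\in(0,1)$, let
$$S_\mu(a,u)=\int_0^uQ_\mu(a,u')\,\mathrm du',\qquad \Psi(a,t)=\int(t-a\cdot x)_+\,\mathrm d\mu(x).$$
These two functions are Legendre conjugates (Ogryczak and Ruszczyński, 2002):
$$
S_\mu(a,u)=\max_t\,[ut-\Psi(a,t)],\quad\text{with a maximizer at }t=Q_\mu(a,u).\tag{9}
$$
Write $\Delta_y^k$ for the $k$-th forward difference in the variable $a$, with step $y\in\mathbb R^d$.

**Proposition 7.** *For every $\varepsilon>0$ there is $k=k(d,\varepsilon)\ge2$ such that, for all $L\ge1$ and $|y|\le1/(k\sqrt d)$,*
$$
\int_{|a|\le L}\sup_u\big|\Delta_y^kS_\mu(a,u)\big|^2\,\mathrm da\lesssim L^\varepsilon\,\mathcal E_\mu(L).
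$$

**Proof.** Fix $a_0$ and $u$. Let $t_0=Q_\mu(a_0,u)$, $w_0=(a_0,t_0)$ and $P_0=P_\mu(w_0)$. We only evaluate $S_\mu$ at the points $a=a_0+iy$ with $0\le i\le k$. There, $|(a-a_0)\cdot x|\le1$ on $[0,1]^d$, so that $|Q_\mu(a,u)-t_0|\le1$.

*Step 1: a bound that always holds.* Choose a function $\chi$ with values in $[0,1]$, equal to $1$ on $\{a_0\cdot x<t_0\}$ and to $0$ on $\{a_0\cdot x>t_0\}$, such that $\int\chi\,\mathrm d\mu=u$. Let $\Lambda(a)=\int(a\cdot x)\chi\,\mathrm d\mu$. Then
$$
\Lambda(a)-[ut-\Psi(a,t)]=\int\big[(t-a\cdot x)_+-(t-a\cdot x)\chi(x)\big]\mathrm d\mu(x)\ge0 .
$$
At $t=t_0$, the integrand vanishes if $|t_0-a_0\cdot x|>1$, and is at most $2$ otherwise. By (9), $0\le\Lambda(a)-S_\mu(a,u)\lesssim P_0$. As $\Lambda$ is linear,
$$|\Delta_y^kS_\mu(a_0,u)|\lesssim P_0.\tag{10}$$

*Step 2: polynomial approximation of $\Psi$.* By truncating the Taylor series of $1/\hat\phi$, we find real numbers $b_j$ such that $\psi=\phi+\sum_{j=1}^{d+1}b_j\phi^{(j)}$ satisfies $\hat\psi(\xi)=1+\mathcal O(|\xi|^{d+2})$. Let $\tilde\Psi$ be the convolution of $\Psi$ with $\psi$ in the variable $t$.

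We have $\Psi-\tilde\Psi=R_\varphi\mu$, where $\varphi=(\cdot)_+-(\cdot)_+*\psi$ is continuous, decays exponentially, and has Fourier transform $(\hat\psi(\xi)-1)/\xi^2$. Moreover, every partial derivative of $\tilde\Psi$ of order $2+i$ in $(a,t)$ has the form
$$\pm R_{\psi^{(i)}}(x^{\mathbf m}\mu),\qquad|\mathbf m|\le2+i,\tag{11}$$
where $x^{\mathbf m}$ is a monomial. On $[0,1]^d$, we have $0\le x^{\mathbf m}\mu\le\mu$. Lemma 4 thus shows that
$$H(a)=\sup_t|\Psi-\tilde\Psi|(a,t)+\sup_t|\nabla^{d+2}\tilde\Psi|(a,t)$$
satisfies $\int_{|a|\le2L}H^2\lesssim\mathcal E_\mu(L)$.

Let $T$ be the Taylor polynomial of $\tilde\Psi$ at $w_0$ of degree $d+1$, and let $s_0\ge1$ be a constant to be chosen below. For $a=a_0+iy$ and $|t-t_0|\le s_0$, Taylor's formula gives
$$
|\Psi-T|(a,t)\lesssim H^*(a_0):=\sum_{i'=0}^k\Big[H(a_0+i'y)+\int_0^1H(a_0+ri'y)\,\mathrm dr\Big].\tag{12}
$$
By Minkowski's inequality, $\int_{|a|\le L}(H^*)^2\lesssim\mathcal E_\mu(L)$.

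*Step 3: regular points.* Let $0<\delta\le\delta_0$. Call $w_0$ *regular* if
$$|P^{(j)}_{x^{\mathbf m}\mu}(w_0)|\le\delta^dP_0\qquad\text{for all }|\mathbf m|\le d+1\text{ and }1\le j\le2d.$$
Assume that this holds, and write
$$
u(t_0+s)-T(a_0+v,t_0+s)=(\text{affine function of }v)+P_0\,[\beta s-U(v,s)],
$$
where the polynomial $U$ has only terms of degrees $2,\dots,d+1$. By (11), its coefficients are bounded, that of $s^2$ is $\frac12+\mathcal O(\delta^d)$, and those of degree at least $3$ are $\mathcal O(\delta^d)$. Furthermore,
$$
\beta P_0=u-\partial_t\tilde\Psi(w_0)=\int\Big[\chi(x)-\int_{-\infty}^{t_0-a_0\cdot x}\psi\Big]\mathrm d\mu(x).
$$
The bracket is $\mathcal O(\phi(t_0-a_0\cdot x))$, so $\beta$ is bounded. All these bounds depend only on $d$.

We can therefore choose $s_0$ large and then $\delta_0$ small, depending only on $d$, so that the following holds for $|v|\le1$. We have $\partial_s^2U\ge1/2$ on $[-s_0,s_0]$, and
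$$M(v)=\max_{|s|\le s_0}\,[\beta s-U(v,s)]$$
is attained at a unique interior critical point.

Now let $U_\delta(v,s)=\delta^2U(v/\delta,s/\delta)$. This polynomial still has bounded coefficients. We have $M(v)=\delta^{-2}M_\delta(\delta v)$, where $M_\delta(v)$ is the critical value of $s\mapsto\delta\beta s-U_\delta(v,s)$ on $[-\delta s_0,\delta s_0]$. Since $\partial_s^2U_\delta\ge1/2$ there, implicit differentiation bounds $|\nabla^kM_\delta|$ in terms of $d$ and $k$. Hence $|\nabla^kM|\lesssim\delta^{k-2}$.

The maximum in (9) may be restricted to $|t-t_0|\le s_0$. By (12), replacing $\Psi$ by $T$ then changes it by $\mathcal O(H^*(a_0))$. At a regular point, we conclude that
$$|\Delta_y^kS_\mu(a_0,u)|\lesssim\delta^{k-2}+H^*(a_0).\tag{13}$$

*Step 4: conclusion.* If $w_0$ is not regular, there are $j\le2d$ and $\lambda=x^{\mathbf m}\mu$ with $|P^{(j)}_\lambda(w_0)|>\delta^dP_0\ge\delta^dP_\lambda(w_0)$. Then $P_0\lesssim\delta^{-d}Z^j_{\lambda,\delta^d}(w_0)$. Combining (3), (10) and (13), we get in all cases
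$$
\sup_u|\Delta_y^kS_\mu(a_0,u)|^2\lesssim\delta^{2k-4}+H^*(a_0)^2+\delta^{-3d}\sum_{|\mathbf m|\le d+1}\sum_{j=1}^{2d}\int Z^j_{x^{\mathbf m}\mu,\,\delta^d/2}(a_0,t)^2\,\mathrm dt.
$$
By Proposition 5, the integral over $|a_0|\le L$ is
$$\lesssim\delta^{2k-4}L^d+\delta^{-A'}L^{\varepsilon/2}\mathcal E_\mu(L),$$
where $A'=A'(d,\varepsilon)$ does not depend on $k$. Take $\delta=\delta_0L^{-\varepsilon/(2A')}$ and $k\ge2+dA'/\varepsilon$, and recall that $\mathcal E_\mu(L)\gtrsim1$. $\square$

### 4.4 Proof of Theorem 3

Let $k$ be given by Proposition 7, and let $\zeta$ be a smooth probability density supported in $\{|y|\le1/(k\sqrt d)\}$. Define
$$
\tilde Q_\mu(a,u)=\sum_{i=1}^k(-1)^{i-1}\binom ki\int Q_\mu(a+iy,u)\,\zeta(y)\,\mathrm dy,
$$
and define $\tilde Q_\nu$ likewise. This is a convolution in $a$ with a fixed smooth, compactly supported function. Moreover,
$$\int_0^u(Q_\mu-\tilde Q_\mu)(a,u')\,\mathrm du'=(-1)^k\int\Delta^k_yS_\mu(a,u)\,\zeta(y)\,\mathrm dy.$$

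Put $F=Q_\mu-Q_\nu$, $\tilde F=\tilde Q_\mu-\tilde Q_\nu$, and $\tilde f(a)=\int_0^1\tilde F(a,u)^p\,\mathrm du$. Because $p$ is even,
$$
f-\tilde f=\int_0^1(F-\tilde F)\,G\,\mathrm du,\qquad G=\sum_{i=0}^{p-1}F^i\tilde F^{p-1-i}.
$$
Quantile functions are monotone in $u$ and bounded by $\sqrt d\,|a|$. So for $|a|\le2L$, the supremum and the total variation of $G(a,\cdot)$ are $\mathcal O(L^{p-1})$. Integrating by parts in $u$ and applying Proposition 7, we find
$$
\int_{|a|\le2L}|f-\tilde f|^2\,\mathrm da\lesssim L^{2p-2+d+\varepsilon}\,\mathcal C(1/L).
$$

Since $f$ is homogeneous, there is a radius $r\in[L,2L]$ such that $g(\theta)=r^{-p}\tilde f(r\theta)$ satisfies
$$\|f-g\|^2_{L^2(\sigma)}\lesssim L^{-2+\varepsilon}\mathcal C(1/L).$$

Every derivative of $\tilde f$ is $\mathcal O(L^p)$ on $\{|a|\le2L\}$. Hence $\|\Delta_{\mathbb S}^mg\|_{L^2(\sigma)}\le C_mL^{2m}$ for all $m$, where $\Delta_{\mathbb S}$ is the Laplace–Beltrami operator. With $L'=L^{1+\varepsilon}$ and $m$ large enough,
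$$\mathcal T_{L'}(g)\le C_m^2(L/L')^{4m}\lesssim L^{-2-d}\lesssim L^{-2}\mathcal C(1/L).$$
By (2), we arrive at
$$\mathcal T_{L'}(f)\lesssim L^{-2+\varepsilon}\mathcal C(1/L)\lesssim (L')^{-2+(d+3)\varepsilon}\,\mathcal C(1/L').$$
As $L'\ge1$ and $\varepsilon>0$ are arbitrary, the theorem follows. $\square$

### 4.5 Comments

First, if $\mathcal C(r)=\mathcal O(r^\alpha)$, then $f\in H^s(\mathbb S^{d-1})$ for every $s<1+\alpha/2$. When $\alpha>d-3$, the integrand thus lies in a Sobolev space with a reproducing kernel, and the QMC error bounds of Brauchart et al. (2014) apply to it. This covers square-integrable densities and area measures on smooth hypersurfaces.

Second, the bound extends to measures with finite moments of all orders, such as Gaussian mixtures, with a constant that depends on the measures. Indeed, conditioning $\mu$ and $\nu$ on the ball of radius $L^\varepsilon$ changes $f$ by less than any power of $1/L$. For large $L$, it multiplies $\mathcal C$ by at most $4$. By (2), rescaling to the unit ball then costs a factor $\mathcal O(L^{(2p+d)\varepsilon})$.

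Third, the empirical measure $\hat\mu_M$ of $M$ i.i.d. draws from $\mu$ satisfies
$$\mathbb E\,\mathcal C_{\hat\mu_M}(r)\le\mathcal C_\mu(r)+1/M.\tag{14}$$
The kinks of the integrand between two large point clouds therefore carry little energy.

## 5 Two estimators

### 5.1 Iterated control variates

Our first estimator uses the multistage approximation scheme of Krieg (2019). Fix an integer $L\ge2$, and let $n=2D_L$ and $J=1+\lceil(d+2)\log_2L\rceil$. Draw $N=nJ$ i.i.d. uniform directions $\theta_{ik}$. Starting from $g_0=0$, define
$$
g_i=g_{i-1}+\frac1n\sum_{k=1}^n(f-g_{i-1})(\theta_{ik})\,\mathsf K_L(\theta_{ik},\cdot),
$$
and return
$$
\hat I^{\mathrm{cv}}_N=\int g_J\,\mathrm d\sigma=\frac1n\sum_{i=1}^J\sum_{k=1}^n(f-g_{i-1})(\theta_{ik}).
$$
This is a linear quadrature. It requires $\mathcal O(N^2)$ kernel evaluations, and neither a basis of spherical harmonics nor a matrix inversion.

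### 5.2 Randomly rotated designs

Let $\kappa=\sum_{i=1}^Nw_i\delta_{\theta_i}$ have nonnegative weights and integrate $\Pi_L$ exactly, with $N\asymp L^{d-1}$. Such rules exist for every $L$, even with equal weights (Bondarenko et al., 2013). With $O$ Haar-distributed on $O(d)$, set
$$\hat I^{\mathrm{rot}}_N=\sum_{i=1}^Nw_if(O\theta_i).$$

**Theorem 8.** *Under the assumptions of Theorem 3, both estimators are unbiased for $SW_p^p(\mu,\nu)$, and*
$$
\operatorname{Var}\hat I^{\mathrm{cv}}_N\lesssim N^{-1-\frac2{d-1}+\varepsilon}\,\mathcal C\big(N^{-\frac1{d-1}}\big),\qquad
\operatorname{Var}\hat I^{\mathrm{rot}}_N\lesssim N^{-1-\frac1{d-1}+\varepsilon}\,\mathcal C\big(N^{-\frac1{d-1}}\big).
$$

**Proof.** Conditionally on $g_{i-1}$, the mean of $g_i$ is the projection of $f$ onto $\Pi_L$. Its total variance in $L^2(\sigma)$ is at most $(D_L/n)\|f-g_{i-1}\|^2$. Thus
$$\mathbb E\|f-g_i\|^2\le\mathcal T_L(f)+\tfrac12\,\mathbb E\|f-g_{i-1}\|^2.$$
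The last stage is crude Monte Carlo with control variate $g_{J-1}$. Hence $\hat I_N^{\mathrm{cv}}$ is unbiased, and by Theorem 3,
$$
\operatorname{Var}\hat I^{\mathrm{cv}}_N\le\frac{2\mathcal T_L(f)+L^{-d-2}\|f\|^2}{n}\lesssim L^{-d-1+\varepsilon}\mathcal C(1/L).
$$
The first bound follows from $N\asymp L^{d-1}\log L$ and (2), after adjusting $\varepsilon$.

The second estimator is unbiased because each $O\theta_i$ is uniform. To bound its variance, fix $x\in\mathbb S^{d-1}$ and let $q=\mathsf K_{\lfloor L/2\rfloor}(x,\cdot)$, so that $\|q\|_\infty=q(x)$. Bernstein's inequality on great circles gives $q\ge q(x)/2$ within geodesic distance $1/L$ of $x$. Exactness gives $\int q^2\,\mathrm d\kappa=q(x)$. So every cap of radius $1/L$ has $\kappa$-mass $\mathcal O(L^{1-d})$.

Let $\ell>L$. Averaging over caps of radius $1/(2\ell)$ turns $\kappa$ into a probability density that is $\mathcal O((\ell/L)^{d-1})$. By the Funk–Hecke formula and Bernstein's inequality, this averaging multiplies $\mathcal H_\ell$ by a factor of at least $1/2$. Therefore $e_\ell(\kappa)\lesssim(\ell/L)^{d-1}$.

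By (1), and by Theorem 3 applied on dyadic ranges of $\ell$ with $\varepsilon<1$,
$$
\operatorname{Var}\hat I^{\mathrm{rot}}_N\lesssim L^{1-d}\sum_{\ell>L}\ell\,e_\ell(f)\lesssim L^{-d+\varepsilon}\mathcal C(1/L).\qquad\square
$$

Neither estimator needs to know $\mathcal C$. For square-integrable densities on the ball, the two variances are respectively
$$\mathcal O\big(N^{-2-\frac3{d-1}+\varepsilon}\big)\qquad\text{and}\qquad\mathcal O\big(N^{-2-\frac2{d-1}+\varepsilon}\big).$$

For two clouds of $M$ points sampled from such densities, (14) shows that both estimators compute $SW_p^p(\hat\mu_M,\hat\nu_M)$ with MSE
$$\mathcal O\big(N^{-2}+(NM)^{-1}\big),$$
on average over the clouds. To match the parametric sampling error $M^{-1/2}$, it is thus enough to use $\mathcal O(\sqrt M)$ directions. Crude Monte Carlo needs order $M$ as soon as the population integrand is not constant.

## 6 On the optimality of the rates

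Let $\mathcal P_\alpha$ be the set of pairs $(\mu,\nu)$ on the unit ball such that $\mathcal C(r)\le A_0r^\alpha$ for all $r>0$. Here $A_0=A_0(d)$ is a sufficiently large constant.

**Theorem 9.** *Consider any linear quadrature with $N$ nodes.*

1. *If $p=2$ and $\alpha\in\{1,\dots,d\}$, its worst-case MSE over $\mathcal P_\alpha$ is $\gtrsim N^{-1-(\alpha+2)/(d-1)}$. For $\alpha=d$, this already holds over densities with $L^2$ norms bounded by a constant depending on $d$.*
2. *If $p\ge1$ is not an even integer, its worst-case MSE over pairs of translates of a fixed smooth density in the ball is $\gtrsim N^{-1-(2p+1)/(d-1)}$.*

**Proof.** *Step 1: reduction to the spectral profile.* Let $n\asymp N^{1/(d-1)}$ be the least degree for which the homogeneous polynomials of degree $n$ form a space of dimension $D\ge2N$. Given the nodes, let $G$ be the sum of the squares of an $L^2(\sigma)$-orthonormal basis of the subspace that vanishes at all nodes. Then $G$ is an even polynomial of degree $2n$, with $0\le G\le D$ on the sphere and $\int G\,\mathrm d\sigma\ge D/2$.

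For $\kappa=\sum_iw_i\delta_{\theta_i}-\sigma$, we have $\int G\,\mathrm d\kappa=-\int G\,\mathrm d\sigma$. Cauchy–Schwarz then gives
$$\sum_{\ell\le2n,\ \ell\text{ even}}e_\ell(\kappa)\ge\frac{(\int G\,\mathrm d\sigma)^2}{\int G^2\,\mathrm d\sigma}\ge\frac12 .$$

Call a function *admissible* if it is a signed mixture, of bounded total weight, of integrands from the class under consideration. By linearity and rotation invariance of the class, the MSE on any rotation of an admissible function is at most a constant times the worst-case MSE. By (1), it is thus enough to find at most three admissible functions such that, for each even $\ell\le2n$, one of them satisfies
$$
e_\ell/h_\ell\gtrsim n^{-d-1-\alpha}\quad\text{in case 1},\qquad e_\ell/h_\ell\gtrsim n^{-d-2p}\quad\text{in case 2}.\tag{15}
$$

*Step 2: translations and flat measures.* Let $\theta_E$ be the projection of $\theta$ onto a subspace $E$ of dimension $j\in\{1,\dots,d-1\}$. The variable $z=|\theta_E|^2$ has density proportional to $\omega(z)=z^{j/2-1}(1-z)^{(d-j)/2-1}$. The Jacobi polynomial
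$$J_k=(k!\,\omega)^{-1}\partial_z^k\big[z^k(1-z)^k\omega\big]$$
defines a spherical harmonic of degree $2k$, and $\int_0^1J_k^2\,\omega\asymp1/(k+1)$. For a non-integer $\beta>0$, integrating by parts $k$ times gives
$$
\int_0^1z^\beta J_k\,\omega=(-1)^k\binom\beta k\,\mathrm B\Big(\beta+\frac j2,\ k+\frac{d-j}2\Big).
$$
Consequently,
$$e_{2k}\big(|\theta_E|^{2\beta}\big)\asymp(k+1)^{-1-4\beta-j}\qquad(k\ge0).\tag{16}$$

If $\nu$ is the translate of $\mu$ by $v\neq0$, then $f(\theta)=|v\cdot\theta|^p$. Case 2 follows from (16) with $j=1$ and $\beta=p/2$. For $p=2$, the same example gives (15) at $\ell=0$ and $\ell=2$.

Now let $p=2$ and $\alpha=j\le d-1$. Take $\nu$ uniform on the ball, and let $\mu$ be its projection onto $E$. This pair belongs to $\mathcal P_\alpha$, and $f(\theta)=c\,(1-|\theta_E|)^2$. So (16) with $\beta=1/2$ gives (15) for $\ell\ge4$.

*Step 3: thin ellipsoids.* It remains to treat $p=2$ and $\alpha=d$. Write $x=(x',x_d)$, and let $0<\tau\le1/2$. Let $\nu_0$ be uniform on the centered ball of radius $1/8$, and let $\mu_0$ be its image under $x\mapsto(x',\tau x_d)$. Their integrand is
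$$g_\tau(a)=c\,(|a|-|a|_\tau)^2,\qquad|a|_\tau=(|a'|^2+\tau^2a_d^2)^{1/2}.$$
On the sphere, $|\theta|_\tau=1-\sum_{k\ge1}b_k(1-\tau^2)^k\theta_d^{2k}$, with positive coefficients $b_k\asymp k^{-3/2}$.

Let $\ell\ge4$ be even, and let $G_\ell(\theta_d)$ be the zonal harmonic of degree $\ell$ normalized by $G_\ell(1)=1$. The integrals $\int\theta_d^{2k}G_\ell(\theta_d)\,\mathrm d\sigma$ are nonnegative, since $(x\cdot y)^{2k}$ is a positive semidefinite kernel.

Markov's inequality for polynomials gives $G_\ell(t)\ge1-\ell^2(1-t^2)$. Under the weight $\theta_d^{2k}$, the mean of $1-\theta_d^2$ is $(d-1)/(2k+d)$. So for $k\ge d\ell^2$,
$$\int\theta_d^{2k}G_\ell(\theta_d)\,\mathrm d\sigma\ge\frac12\int\theta_d^{2k}\,\mathrm d\sigma\asymp k^{-(d-1)/2}.$$
In particular, $e_\ell(g_\tau)=h_\ell\big(\int g_\tau G_\ell\,\mathrm d\sigma\big)^2$ is positive. Keeping only the terms $d\ell^2\le k\le2d\ell^2$, we get
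$$e_\ell(g_\tau)/h_\ell\gtrsim\ell^{-2d}\qquad(4\le\ell\le1/\tau,\ \ell\text{ even}).\tag{17}$$

*Step 4: dilution.* The density of $\mu_0$ is large in $L^2$, so we give it a small weight. Take $\tau=1/(2n)$ and $m=\sqrt\tau$. Let $\lambda$ be uniform on the two balls of radius $1/8$ centered at $(0,\pm1/2)$, and set
$$\mu=(1-m)\lambda+m\mu_0,\qquad\nu=(1-m)\lambda+m\nu_0.$$
These measures have densities bounded in $L^2$, uniformly in $n$. By convexity of transport costs, their integrand satisfies $0\le f\le mg_\tau$. Moreover, $f=mg_\tau$ when $|\theta_d|\ge1/2$, since the three balls then have non-overlapping projections.

To remove the influence of the other directions, we average over shears. Let $\zeta$ be a smooth radial function on $\mathbb R^{d-1}$, supported in $\{|b|\le1/2\}$, with integral $1$ and vanishing moments of orders $1,\dots,2d$. Define
$$\bar f(a)=\int f(a',a_d+b\cdot a')\,\zeta(b)\,\mathrm db.$$
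This function is admissible. Indeed, each sheared function is the integrand of the image of our pair under $x\mapsto(x'+x_db,x_d)$, a map that preserves volume and keeps the supports in the unit ball.

Write $f(a)=|a'|^2\Phi(a_d/|a'|)$ and $g_\tau(a)=|a'|^2\Gamma(a_d/|a'|)$, and let $\zeta_1$ be a one-dimensional marginal of $\zeta$. Then $\bar f-mg_\tau=|a'|^2\,\Xi(a_d/|a'|)$, where
$$\Xi=(\Phi-m\Gamma)*\zeta_1+m\,(\Gamma*\zeta_1-\Gamma).$$
The function $\Phi-m\Gamma$ is $\mathcal O(m)$ and supported in $[-1,1]$. Also, $|\Gamma^{(i)}(s)|\le C_i(1+|s|)^{2-i}$ uniformly in $\tau$. The vanishing moments thus give
$$|\Xi^{(i)}(s)|\le C_i\,m\,(1+|s|)^{1-2d-i}.$$

It follows that, on the sphere, the derivatives of $\bar f-mg_\tau$ of order $i\le2d$ are $\mathcal O(m|\theta'|^{2d+1-i})$. Hence $e_\ell(\bar f-mg_\tau)\lesssim m^2\ell^{-4d}$. By (17), there is $\ell_0=\ell_0(d)$ such that
$$e_\ell(\bar f)/h_\ell\gtrsim m^2\ell^{-2d}\gtrsim n^{-2d-1}\qquad(\ell_0\le\ell\le2n,\ \ell\text{ even}),$$
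which is (15). The finitely many even degrees $4\le\ell<\ell_0$ are handled by the fixed admissible function $g_{1/2}$. $\square$

By Theorems 8 and 9, the minimax MSE of linear quadratures for $SW_2^2$ over $\mathcal P_\alpha$ is
$$N^{-1-\frac{\alpha+2}{d-1}+o(1)}\qquad(\alpha=1,\dots,d).$$
In particular, the power of $L$ in Theorem 3 cannot be improved for $p=2$. The restriction to even orders is also necessary. For $SW_1$, no linear quadrature beats $N^{-1-3/(d-1)}$ in the worst case, even on smooth densities.

## 7 Discussion

For even orders, the exponent at which the SW distance can be computed depends on how well the data fill the ambient space. For full-dimensional data, the Monte Carlo rate can be squared in every dimension. Randomly rotated designs achieve this without any tuning. The spherical and harmonic ensembles keep the same rates however smooth the integrand is, which is consistent with the advantage of randomized grids over determinantal processes reported by Petrovic et al. (2026).

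Our results have three limitations. First, the constants depend on $d$ and we have not tracked them. The gain appears when $N^{1/(d-1)}$ is large, so our bounds do not bear on the recommendation of *UnifOrtho* for large $d$ and moderate $N$. Second, the lower bounds concern linear quadratures, and adaptive methods might do better. Third, we do not claim that the term $1/M$ gives the true size of the high frequencies for random point clouds. Finding that size, and replacing $L^\varepsilon$ by a power of $\log L$, are natural next questions.
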